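# The Lovász Sandwich, Kernels and Perfect Graphs in Subpolynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász ϑ function lies between the independence number and the fractional clique cover number of a graph, and so it equals both on perfect graphs. Replacing its semidefinite program by one Support vector machine (SVM) preserves only the first of these two inequalities. We show that both can be preserved, up to a factor $1+\varepsilon$, without any semidefinite program. For fixed $\varepsilon$ our algorithm is deterministic and uses space, or parallel time, $\exp(O(\sqrt{\log n\log\log n}))$ on every graph of order $n$. In particular, the independence number, clique number, chromatic number and ϑ function of a perfect graph have approximation schemes in space $n^{o(1)}$. To our knowledge all earlier methods need $n^{\Omega(1)}$. The main tool combines solutions on many subgraphs in a number of rounds that does not depend on how many subgraphs there are. We also show that every function lying exactly between the independence and clique cover numbers is P-hard under reductions that use polylogarithmic space.

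**Keywords:** sandwich theorem, perfect graphs, kernel learning, parallel algorithms, graph containers

## 1. Introduction

Let $\alpha(G)$ be the independence number of a graph $G$, let $\bar\chi(G)$ be its clique cover number, and let $\alpha^*(G)$ be the fractional version of $\bar\chi(G)$. All three are NP hard to compute. Lovász (1979) proved that
$$\alpha(G)\le\vartheta(G)\le\alpha^*(G)\le\bar\chi(G), \tag{1}$$
where $\vartheta(G)$ is the value of a Semidefinite Program (SDP).

Jethava et al. (2013) asked whether this SDP can be traded for a simpler computation. They wrote ϑ as a minimum of SVM values over a set of kernels, and showed that on random graphs one explicit kernel comes within a constant factor. Every kernel in the set gives an upper bound on $\alpha(G)$. Fixing the kernel, however, loses the second inequality in (1), which guarantees the quality of that bound. We show that a short sequence of multiplicative updates retains both inequalities approximately, on every graph.

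### 1.1 The Importance of the Sandwich

On perfect graphs (1) collapses to an equality. This underlies the polynomial time algorithms of Grötschel et al. (1981) for these graphs. It is natural to ask whether such computations are inherently sequential, as general linear programming is believed to be even when approximation is allowed (Serna, 1991).

Alizadeh (1991) used interior point methods to find a maximum clique of a perfect graph in parallel time $\tilde O(\sqrt n)$. Multiplicative weights methods for ϑ (Chan et al., 2009), including the recent walk counting algorithm of Ahmadi et al. (2026), take polynomially many iterations. Polylogarithmic iteration counts are known for positive linear and semidefinite programs (Luby and Nisan, 1993; Jain and Yao, 2011), but the SDP for ϑ is not of that form. The linear program for $\alpha^*$ is positive, but can have $2^{\Omega(n)}$ constraints. Yannakakis (1991) gave a linear program of size $n^{O(\log n)}$ for perfect graphs, which again is not positive.

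We know of no earlier algorithm that approximates $\alpha(G)$ on perfect graphs within any constant factor in space $n^{o(1)}$. The same holds for parallel time $n^{o(1)}$, whatever the number of processors.

### 1.2 Contributions

Our main result, Theorem 4, computes for every graph a number $\sigma$ with
$$\alpha(G)\le\sigma\le(1+\varepsilon)\,\alpha^*(G).$$
Its space and parallel time are $n^{o(1)}$ whenever $\varepsilon\ge n^{-o(1)}$. For fixed $\varepsilon,\delta>0$, it can also be run in parallel time $O(n^\delta)$ with quasi-polynomial work. The theorem allows vertex weights, and allows $\alpha^*$ to be replaced by tighter relaxations. It follows that approximating the classical parameters of perfect graphs is not P-hard, unless every problem in P can be solved in subpolynomial space.

The algorithm alternates between covering the cliques and covering the independent sets of a graph by simpler subgraphs. This alternation comes from the communication protocol of Yannakakis (1991). We shorten it using graph containers (Kleitman and Winston, 1982; Sapozhenko, 2001), at the price of very large covers. The new ingredient is Lemma 9, which combines solutions over a cover of any size using only $O(\varepsilon^{-1}\log n)$ rounds of recursive calls.

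Theorem 12 gives a limit in the other direction: no function that satisfies the sandwich exactly is computable in polylogarithmic space, unless all of P is.

These are results about space and depth. The work of the algorithm is superpolynomial, and in general it returns a fractional solution.

#### 1.2.1 STRUCTURE OF THE PAPER

Section 2 relates the sandwich to kernel learning and states the main theorem. Section 3 shows how to combine solutions on multiple subgraphs. Section 4 constructs the subgraphs and proves the theorem. Section 5 treats exact computation, with the proof in Appendix A.

#### 1.2.2 NOTATION

Throughout, $G=(V,E)$ has order $n$, assumed large, and $\bar G$ is its complement. We write $\mathbf e_U$ for the indicator vector of $U\subseteq V$, $\mathbf e=\mathbf e_V$, and $x(U)=\sum_{v\in U}x_v$. A vector indexed by $U$ is extended to $V$ by zeros. Products $\mathbf x\circ\mathbf y$ and quotients $\mathbf x/\mathbf y$ are entrywise. Logarithms are natural unless a base is shown.

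For weights $\mathbf w$, let $\alpha(G,\mathbf w)$ be the largest weight of an independent set. Let $\alpha^*(G,\mathbf w)$ be the maximum of $\mathbf w^\top\mathbf x$ over $\mathbf x\ge0$ satisfying the *clique constraints*, namely $x(C)\le1$ for every clique $C$. Space means work space, with a read-only input and a write-only output. Parallel time means the depth of a uniform Boolean circuit of bounded fan-in, and work means its size.

## 2. The Sandwich and Kernel Learning

Let $\mathcal K(G)$ be the set of positive semidefinite matrices that have unit diagonal and vanish on pairs of distinct non-adjacent vertices. The one class SVM with kernel $\mathbf K$ has value
$$\omega(\mathbf K)=\max_{\mathbf x\ge0}\;2\,\mathbf e^\top\mathbf x-\mathbf x^\top\mathbf K\mathbf x .$$

**Theorem 1 (Jethava et al., 2013)** *For every graph, $\vartheta(G)=\min_{\mathbf K\in\mathcal K(G)}\omega(\mathbf K)$.*

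Their explicit kernel, taken from Luz and Schrijver (2006), is $\mathbf I+\mathbf A/\rho$. Here $\mathbf A$ is the adjacency matrix and $\rho\ge-\lambda_{\min}(\mathbf A)$. This kernel can be far from optimal on perfect graphs.

**Example 1** *Let $G$ be the disjoint union of $m$ copies of $K_m$ and one copy of $K_{m,m}$. Then $G$ is perfect, $\vartheta(G)=2m$ and $\rho\ge m$. Setting $x_v=1/2$ on the copies of $K_m$ and $x_v=0$ elsewhere gives $\omega(\mathbf I+\mathbf A/\rho)\ge m^2/2$. The ratio to $\vartheta(G)$ is $\Omega(\sqrt n)$.*

### 2.1 Clique Kernels

The number $\alpha^*(G)$ is also the value of a kernel learning problem. Call $\mathbf K\in\mathcal K(G)$ a *clique kernel* if it is a sum of matrices $\mathbf u\mathbf u^\top$ with each $\mathbf u$ supported on a clique. The next observation is close to the copositive formulation of Dukanovic and Rendl (2010).

**Lemma 2** *The minimum of $\omega(\mathbf K)$ over clique kernels is $\alpha^*(G)$.*

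**Proof** Suppose $\mathbf x\ge0$ satisfies the clique constraints and $\mathbf u$ is supported on a clique. By Cauchy–Schwarz, $(\mathbf u^\top\mathbf x)^2\le\sum_v u_v^2x_v$. Hence $\mathbf x^\top\mathbf K\mathbf x\le\mathbf e^\top\mathbf x$ for every clique kernel, and $\omega(\mathbf K)\ge\alpha^*(G)$.

Conversely, duality gives weights $\mu_C\ge0$ on cliques, of total $\alpha^*(G)$, that cover each vertex at least once. By moving weight to subcliques we may cover each vertex exactly once. For $\mathbf K=\sum_C\mu_C\mathbf e_C\mathbf e_C^\top$, the SVM objective is $\sum_C\mu_C\,(2x(C)-x(C)^2)\le\alpha^*(G)$. ■

A number between $\alpha(G)$ and $\alpha^*(G)$ is therefore an upper bound on $\alpha(G)$ that is as good as the best clique kernel.

### 2.2 The Main Result

It costs nothing extra to impose more than the clique constraints.

**Definition 3** *For an integer $s\ge1$, let $\mathcal C_s$ be the set of vectors $\mathbf c\ge0$ such that $c(I)\le1$ for every independent set $I$, and the support of $\mathbf c$ contains no independent set of size $s+1$. Define*
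$$\alpha_s(G,\mathbf w)=\max\{\mathbf w^\top\mathbf x:\ \mathbf x\ge0,\ \mathbf c^\top\mathbf x\le1\text{ for all }\mathbf c\in\mathcal C_s\}.$$

Thus $\alpha\le\alpha_s\le\alpha_1=\alpha^*$.

**Theorem 4** *There is a deterministic algorithm that takes a graph $G$ of order $n$, positive integer weights $\mathbf w$ with $n^{O(1)}$ bits, and integers $s$ and $1/\varepsilon$ between $1$ and $n$. It returns $\mathbf x\ge0$ with $\mathbf c^\top\mathbf x\le1$ for all $\mathbf c\in\mathcal C_s$, such that $\sigma=(1+\varepsilon)\mathbf w^\top\mathbf x$ satisfies*
$$\alpha(G,\mathbf w)\le\sigma\le(1+\varepsilon)\,\alpha_s(G,\mathbf w). \tag{2}$$
*With $\Lambda=\varepsilon^{-1}\log n$, the algorithm can be run*

*(a) in space, or in parallel time, $s^{O(1)}\exp\big(O(\sqrt{\log n\,\log\Lambda})\big)$;*

*(b) for any fixed $\delta\in(0,1)$, in parallel time $n^\delta(s\Lambda)^{O(1/\delta)}$ and work $\exp\big((s\Lambda)^{O(1/\delta)}\big)$.*

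We use two classical facts about a perfect graph (Lovász, 1972; Chvátal, 1975). Its complement is perfect, and every $\mathbf x\ge0$ satisfying its clique constraints is a convex combination of indicator vectors of independent sets. A graph is *h-perfect* if the second property holds once we also impose $x(C)\le k$ on every cycle $C$ of length $2k+1$.

**Corollary 5** *Let $\varepsilon\ge n^{-o(1)}$. The independence number, clique number, chromatic number and ϑ function of a perfect graph can be approximated within a factor $1+\varepsilon$ in space $n^{o(1)}$. So can the weighted independence number of any h-perfect graph. None of these tasks is P-hard under logspace reductions, unless every problem in P can be solved in subpolynomial space.*

**Proof** For a perfect graph, apply Theorem 4 with $s=1$ to $G$ and to $\bar G$.

For an h-perfect graph take $s=1/\varepsilon$, and let $\mathbf x$ be feasible for $\alpha_s$. Consider a cycle $C$ of length $2k+1$. If $k\le s$ then $\mathbf e_C/k\in\mathcal C_s$. If $k>s$, the edge constraints give $x(C)\le k+\frac12\le(1+\varepsilon)k$. Hence $\alpha_s\le(1+\varepsilon)\alpha$, and it remains to rescale $\varepsilon$.

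The last claim follows by composing a logspace reduction with the algorithm. ■

## 3. Combining Solutions on Multiple Subgraphs

We need a recursive task that treats cliques and independent sets symmetrically.

### 3.1 Splittings

A *test family* is a set $\mathcal A\subseteq[0,1]^V$ that contains every $\mathbf e_{\{v\}}$ and is closed under setting coordinates to zero. Our two examples are $\mathcal C_s$ and the family $\mathcal I$ of indicator vectors of independent sets.

A vector $\mathbf x\ge0$ is *$\mathcal A$-feasible* if $\mathbf a^\top\mathbf x\le1$ for all $\mathbf a\in\mathcal A$. The feasible vectors form a convex subset of $[0,1]^V$ that contains $\mathbf e/n$ and is closed under decreasing coordinates. If $\mathbf x$ is supported in $U$, it suffices to test those $\mathbf a$ supported in $U$.

**Definition 6** *Fix test families $\mathcal A$ and $\mathcal B$. A* mass *on $U$ is a vector $\mathbf p\in\mathbb R_{>0}^U$ with $p(U)\le1$. A $\beta$-*splitting *of $\mathbf p$ is a pair $\mathbf x,\mathbf y\in\mathbb R_{>0}^U$ such that $\mathbf x$ is $\mathcal A$-feasible, $\mathbf y$ is $\mathcal B$-feasible, and*
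$$x_vy_v\ge\beta p_v\qquad\text{for every }v\in U .$$

Exact factorizations of this kind were studied by Csiszár et al. (1990) in connection with graph entropy. We require the inequality at every vertex, however small its mass. This is what keeps errors from being amplified by the recursion.

Fix an integer $T\ge2$ and put
$$\gamma=1-1/T,\qquad \kappa=\gamma^5n^{-1/T}\ \ge\ \exp\big(-(10+\log n)/T\big). \tag{3}$$
To keep numbers short, we round a positive vector $\mathbf z$ on $U$ to the vector $[\mathbf z]$ with entries $\lceil(T-1)nz_v\rceil/(Tn)$. Then
$$\gamma\mathbf z\le[\mathbf z]\le\gamma\mathbf z+(1-\gamma)\,\mathbf e_U/n. \tag{4}$$
So rounding takes masses to masses and feasible vectors to feasible vectors.

### 3.2 Mixing Explicit Vectors

The first step makes no recursive calls. It is an averaged and rounded form of the iteration of Cover (1984).

**Lemma 7** *Let $\mathbf p$ be a mass on $U$. Let $\mathbf x^1,\dots,\mathbf x^N\in\mathbb R^U_{\ge0}$ be nonzero vectors whose supports cover $U$, and let $R\ge\max(1,T\log N)$ be an integer. In $R$ multiplicative updates one can find $\mathbf z=\sum_j\lambda_j\mathbf x^j$, with all $\lambda_j>0$ and $\sum_j\lambda_j\le1$, such that*
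$$\sum_{v\in U}\frac{p_vx^j_v}{z_v}\le\gamma^{-2}\qquad\text{for every }j. \tag{5}$$

**Proof** Start from $\lambda^1_j=1/N$. For $r=1,\dots,R$ put
$$\mathbf z^r=\sum_j\lambda_j^r\mathbf x^j,\qquad g_j^r=\sum_v\frac{p_vx_v^j}{z_v^r}.$$
Obtain $\boldsymbol\lambda^{r+1}$ by rounding $(\lambda_j^rg_j^r)_j$ as in (4), with $N$ in place of $n$. Since $\sum_j\lambda^r_jg^r_j=p(U)\le1$, every $\boldsymbol\lambda^r$ has sum at most $1$. Also $\lambda_j^{r+1}\ge\gamma\lambda_j^rg_j^r$, and therefore $\prod_rg_j^r\le N\gamma^{-R}$.

Let $\mathbf z$ be the average of $\mathbf z^1,\dots,\mathbf z^R$. The AM–GM inequality, followed by Hölder's inequality, gives
$$\sum_v\frac{p_vx_v^j}{z_v}\le\sum_v\prod_r\Big(\frac{p_vx_v^j}{z_v^r}\Big)^{1/R}\le\prod_r(g_j^r)^{1/R}\le\frac{N^{1/R}}{\gamma}.$$
Finally, $N^{1/R}\le e^{1/T}\le1/\gamma$. ■

### 3.3 Splitting over a Cover

**Definition 8** *Nonempty sets $U_1,\dots,U_N\subseteq U$ form a $\mathcal B$-*cover *of $U$ if every member of $\mathcal B$ that is supported in $U$ is supported in some $U_j$.*

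In particular, each vertex of $U$ lies in some $U_j$. In Algorithm 1, each $U_j$ offers a vector. The offers are mixed by Lemma 7, and each vertex $v$ is assigned the price $p_v/z_v$. Each $U_j$ then reweights its last offer by these prices and splits the result.

**Algorithm 1** Input: a mass $\mathbf p$ on $U$ and a $\mathcal B$-cover $U_1,\dots,U_N$.

1. Set $\mathbf x^{j,0}=\mathbf e_{U_j}/n$ for all $j$.
2. For $r=1,\dots,T$:
   - Apply Lemma 7 to $\mathbf p$ and $\mathbf x^{1,r-1},\dots,\mathbf x^{N,r-1}$. Call the result $\mathbf z^r$.
   - For all $j$ in parallel, compute a splitting $(\mathbf x^{j,r},\mathbf y^{j,r})$ on $U_j$ of
   $$\mathbf p^{j,r}=\big[\gamma^2\,(\mathbf p/\mathbf z^r)\circ\mathbf x^{j,r-1}\big].$$
3. Put $\bar{\mathbf z}=\frac1T\sum_r\mathbf z^r$, $\ \bar{\mathbf y}^j=\frac1T\sum_r\mathbf y^{j,r}$ and $\hat y_v=\min_{j:\,v\in U_j}\bar y^j_v$.
4. Return $([\bar{\mathbf z}],[\hat{\mathbf y}])$.

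**Lemma 9** *If the recursive calls return $\beta$-splittings, then Algorithm 1 returns a $\kappa\beta$-splitting of $\mathbf p$. The same holds for an $\mathcal A$-cover, with the roles of the two vectors exchanged.*

**Proof** By (5) and (4), each $\mathbf p^{j,r}$ is a mass on $U_j$, so the calls are legitimate.

We first check feasibility. Each $\mathbf z^r$ is a nonnegative combination of $\mathcal A$-feasible vectors with total weight at most $1$. Hence $\bar{\mathbf z}$ is $\mathcal A$-feasible. If $\mathbf b\in\mathcal B$ is supported in $U$, then it is supported in some $U_j$, and $\mathbf b^\top\hat{\mathbf y}\le\mathbf b^\top\bar{\mathbf y}^j\le1$. Hence $\hat{\mathbf y}$ is $\mathcal B$-feasible. Rounding preserves both properties.

Now fix $j$ and $v\in U_j$. The call in round $r$ guarantees that $x_v^{j,r}y_v^{j,r}\ge\beta p_v^{j,r}$. By (4), this gives
$$y_v^{j,r}z_v^r\ \ge\ \beta\gamma^3p_v\,\frac{x_v^{j,r-1}}{x_v^{j,r}} .$$
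Multiply over $r$. The ratios telescope to $x_v^{j,0}/x_v^{j,T}\ge1/n$. By the AM–GM inequality,
$$\bar y^j_v\,\bar z_v\ \ge\ \Big(\prod_{r=1}^Ty_v^{j,r}z_v^r\Big)^{1/T}\ \ge\ \beta\gamma^3n^{-1/T}p_v .$$
This holds for every $j$ with $v\in U_j$, so it holds with $\hat y_v$ in place of $\bar y_v^j$. The two final roundings lose a further factor of at most $\gamma^2$, which gives $\kappa\beta$.

The claim for $\mathcal A$-covers follows because Definition 6 is symmetric. ■

The loss $\kappa$ does not involve $N$, and this is essential. We will use about $\log n/\log t$ levels of recursion, with covers for which $\log N$ can exceed $t$. If each level needed $\log N$ rounds of recursive calls, the total number of rounds could exceed $n$. In Algorithm 1 the factor $\log N$ appears only inside Lemma 7, so it is not multiplied from level to level.

## 4. Computing a Sandwiched Value on Every Graph

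From now on $(\mathcal A,\mathcal B)=(\mathcal C_s,\mathcal I)$. Fix an integer $t\ge2$ and put $D=\lceil\log n/\log t\rceil$.

### 4.1 Two Covers

Call $U\subseteq V$ *$\Delta$-sparse* if every vertex of $U$ has fewer than $\Delta$ neighbours in $U$. Part (b) below is the usual container argument. We give it in a form where each container is computed from its index in two parallel steps.

**Lemma 10** *Let $\Delta$ be a positive integer.*

*(a) Every $t\Delta$-sparse set $U$ has a $\mathcal C_s$-cover by at most $(n+1)^s$ sets, each of size at most $st\Delta$.*

*(b) Every set $W$ of size at most $st\Delta$ has an $\mathcal I$-cover by at most $(n+1)^{st}$ sets, each $\Delta$-sparse.*

**Proof** (a) For each nonempty $F\subseteq U$ with $|F|\le s$, take the set consisting of $F$ and its neighbours in $U$. It has at most $st\Delta$ elements. Given a nonzero $\mathbf c\in\mathcal C_s$ supported in $U$, let $F$ be a maximal independent subset of its support. Then $|F|\le s$, and by maximality the corresponding set contains the support.

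(b) For each $F\subseteq W$ with $|F|\le st$, define
$$R_F=\{v\in W:\ v\text{ has no neighbour in }F\},$$
$$W_F=\{v\in R_F:\ v\text{ has fewer than }\Delta\text{ neighbours in }R_F\}.$$
Each $W_F$ is $\Delta$-sparse, and we keep the nonempty ones.

Let $I\subseteq W$ be independent, and start with $F=\emptyset$. While some $v\in I$ has at least $\Delta$ neighbours in $R_F$, add such a $v$ to $F$. Each addition removes at least $\Delta$ vertices from $R_F$, so there are at most $st$ additions. Since $F\subseteq I$, we have $I\subseteq R_F$ throughout. When the process stops, $I\subseteq W_F$. ■

**Lemma 11** *A recursion with $2D$ levels of Algorithm 1, using covers of size at most $N=(n+1)^{st}$, computes a $\kappa^{2D}$-splitting of any mass on $V$.*

**Proof** We show by induction on $d$ that $2d$ levels give a $\kappa^{2d}$-splitting on any $t^d$-sparse set $U$.

If $d=0$ then $U$ is independent. So $\mathbf e_U$ is $\mathcal C_s$-feasible, and $(\mathbf e_U,\mathbf p)$ is a $1$-splitting.

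If $d\ge1$, put $\Delta=t^{d-1}$. Cover $U$ by Lemma 10(a), and cover each resulting set by Lemma 10(b). The sets obtained are $t^{d-1}$-sparse, so two applications of Lemma 9 complete the step.

The lemma follows because $V$ is $t^D$-sparse. ■

### 4.2 Proof of Theorem 4

Set $T=\lceil2(2D+1)(10+\log n)/\varepsilon\rceil$. By (3),
$$\kappa^{2D+1}\ge e^{-\varepsilon/2}\ge1/(1+\varepsilon). \tag{6}$$
The outer loop is an update of the type introduced by Arimoto (1972) and Blahut (1972).

**Algorithm 2** Input: $G$ and $\mathbf w$.

1. Set $\mathbf x^0=\mathbf e/n$.
2. For $r=1,\dots,T$, use Lemma 11 to compute a splitting $(\mathbf x^r,\mathbf y^r)$ of
$$\mathbf p^r=\big[\mathbf w\circ\mathbf x^{r-1}/(\mathbf w^\top\mathbf x^{r-1})\big].$$
3. Return a vector $\mathbf x$ of largest weight among $\mathbf x^0,\dots,\mathbf x^T$.

#### 4.2.1 CORRECTNESS

The output is $\mathcal C_s$-feasible, which gives the upper bound in (2). For the lower bound, write $M=\mathbf w^\top\mathbf x$. For every $v$ and $r$,
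$$y^r_v\ \ge\ \kappa^{2D}\gamma\,\frac{w_v}{M}\,\frac{x_v^{r-1}}{x_v^r}.$$
Telescoping as in Lemma 9, the average $\bar{\mathbf y}$ of $\mathbf y^1,\dots,\mathbf y^T$ satisfies
$$\bar{\mathbf y}\ \ge\ \kappa^{2D}\gamma n^{-1/T}\,\mathbf w/M\ \ge\ \kappa^{2D+1}\,\mathbf w/M .$$
Now $\bar y(I)\le1$ for every independent set $I$. By (6), this gives $w(I)\le(1+\varepsilon)M=\sigma$, and (2) is proved.

#### 4.2.2 SPACE AND PARALLEL TIME

The tree of vertex sets in Lemma 11 does not depend on the masses being split. It has at most $(N+1)^{2D}$ nodes. Keep one table containing the input, the loop counters, and the vertex set and current variables of every node.

Because of rounding, all stored masses, splittings, mixtures and averages have entries with $O(\log(nTN))$ bits. The quotients in Lemma 7 and in the two algorithms are needed only to compute the next rounded vector. Since $T\le n^{O(1)}$, the table has at most $Z=N^{O(D)}$ bits, where $\log Z=O(Dst\log n)$.

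Run all nodes of one level in lockstep, using $R=\lceil T\log N\rceil$ in Lemma 7. Call a single update of the table a *step*. A step consists of a bounded number of layers of counting, iterated sums, products, quotients, minima and ceilings of rational numbers. These operations are in uniform $\mathrm{NC}^2$ (Beame et al., 1986). A step therefore takes work $Z^{O(1)}$ and depth $O(\log^2Z)$. It can also be performed in space $O(\log^2Z)$ (Borodin, 1977).

Building the tree takes $O(D)$ steps. Let $K_i$ be the number of steps in a call with $i$ levels. Then $K_0=O(1)$ and
$$K_{i+1}\le T\,\big(K_i+O(T\log N)\big).$$
So Algorithm 2 takes $K=O(T^{2D+2}\log N)$ steps in total. Its work is $KZ^{O(1)}$ and its depth is
$$O(K\log^2Z)=(st)^{O(1)}\,T^{O(D)}. \tag{7}$$
The bound (7) also holds for space. Indeed, the steps can be composed without storing any table, by recomputing each bit of an earlier table whenever it is requested.

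It remains to choose $t$. For every choice, $T\le\Lambda^{O(1)}$.

For (a), take $t=\lceil\exp\sqrt{\log n\log\Lambda}\,\rceil$. Since $\log\Lambda=O(\log n)$, we have $D=O(\sqrt{\log n/\log\Lambda})$, and (7) is the claimed bound.

For (b), take $t=\lceil\Lambda^{C/\delta}\rceil$ with $C$ a large absolute constant. Then $D\le1+\delta\log n/(C\log\Lambda)$, so the factor $T^{O(D)}$ in (7) is at most $n^\delta\Lambda^{O(1)}$. Moreover $\log Z\le(s\Lambda)^{O(1/\delta)}$, which bounds the work. ■

## 5. Exact Sandwiched Values Are Hard

We next show that the slack in Theorem 4 cannot simply be dropped from a polylogarithmic space version of the result, whichever sandwiched function is chosen. The reduction uses the conflict graph of Feige et al. (1996). It controls the growth of errors by low-degree extensions, an idea taken from Feige and Kilian (1997) and Kalai et al. (2014, 2016). What we need in addition is that one outcome has an actual independent set as its witness, and the other an actual clique cover.

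**Theorem 12** *From a Boolean circuit with $L\ge2$ NAND gates and fixed inputs one can construct, in space $O(\log^2L)$, an integer $B$ and a graph $H$ of order $n$, where $L^{\log_2L}\le n\le L^{O(\log L)}$, with the following properties. If the circuit outputs $1$ then $\alpha(H)\ge B$. Otherwise $\bar\chi(H)\le\big(1-\frac1{12L}\big)B$.*

**Proof** See Appendix A. ■

**Corollary 13** *Let $\varepsilon=4^{-\sqrt{\log_2n}}$. A number between $\alpha(G)$ and $(1+\varepsilon)\bar\chi(G)$ can be computed in space $2^{O(\log^{3/4}n)}$. It cannot be computed in space $2^{o(\sqrt{\log n})}$, unless every problem in P can be solved in subpolynomial space.*

**Proof** The first claim follows from Theorem 4(a). For the graph of Theorem 12 we have $\varepsilon\le L^{-2}$. So when $L\ge12$, comparing such a number with $B$ evaluates the circuit. For this graph, space $2^{o(\sqrt{\log n})}$ is $L^{o(1)}$. Circuit evaluation is P-complete (Ladner, 1975), which gives the second claim. ■

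## 6. Conclusion

Up to a factor $1+\varepsilon$, the two-sided guarantee of the Lovász ϑ function can be obtained on every graph in subpolynomial space and parallel time. This gives approximation schemes with those resources for the classical parameters of perfect graphs.

Three questions remain open. We do not know whether polylogarithmic space suffices for fixed $\varepsilon$, since Corollary 13 concerns much smaller $\varepsilon$. We do not know whether the work can be made polynomial at subpolynomial depth. Finally, on a perfect graph the output of Algorithm 2 is a convex combination of independent sets, and we do not know how to extract a heavy one within the same resources.

## Appendix A. Proof of Theorem 12

Write the circuit as $g_0=1$ and $g_i=1-g_{a_i}g_{b_i}$ for $1\le i\le L$, where $a_i,b_i<i$. The constant $0$ is itself supplied by a gate. The output is $g_L$.

Let $m=\lceil\log_2(L+1)\rceil$, and let $q$ be a prime with $4mL<q\le8mL$. Identify the indices $0,\dots,L$ with points of $\{0,1\}^m\subseteq\mathbb F_q^m$. Let $\ell_i$ be the multilinear polynomial that equals $1$ at $i$ and $0$ on the rest of $\{0,1\}^m$. Put $f_i=\sum_{j\le i}g_j\ell_j$.

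### A.1 The Graph

We first build a graph $H_0$. It has a *block* of vertices for each pair $(i,z)$ with $1\le i\le L$ and $z\in\mathbb F_q^m$. The vertices of this block are the pairs $(\varphi,\psi)$ of univariate polynomials of degree at most $m$ such that

- $\varphi(1)=\psi(1)$;
- $\varphi$ is constant if $z=a_i$, and $\psi$ is constant if $z=b_i$;
- $\varphi(1)=\ell_0(z)$ if $i=1$;
- $1-\varphi(0)\psi(0)=1$ if $i=L$.

The *input* of such a vertex is $\varphi(1)$. Its *output* is $\varphi(1)+(1-\varphi(0)\psi(0))\ell_i(z)$. The edges are as follows.

1. Each block is a clique.
2. A vertex of block $(i-1,z)$ is joined to a vertex of block $(i,z)$ if the output of the first differs from the input of the second.
3. Let $z\ne a_i$ and $z'=a_i+c(z-a_i)$ with $c\notin\{0,1\}$. The vertex $(\varphi,\psi)$ of block $(i,z)$ is joined to the vertex $(\varphi',\psi')$ of block $(i,z')$ unless $\varphi'(u)=\varphi(cu)$ identically. The same rule applies with $b_i,\psi,\psi'$ in place of $a_i,\varphi,\varphi'$.

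The *honest* pair for block $(i,z)$ is
$$\varphi(u)=f_{i-1}\big(a_i+u(z-a_i)\big),\qquad\psi(u)=f_{i-1}\big(b_i+u(z-b_i)\big).$$
Its input is $f_{i-1}(z)$ and its output is $f_i(z)$. It is a vertex unless $i=L$ and $g_L=0$. No two honest vertices are adjacent. Hence $g_L=1$ implies $\alpha(H_0)\ge Lq^m$.

### A.2 The Case $g_L=0$

Let $\mathbf x\ge0$ satisfy the clique constraints of $H_0$. Averaging over $z$, let $1-d_i$ be the mean weight of block $(i,z)$, and let $1-e_i$ be the mean weight of its honest vertex. Then $0\le d_i\le e_i$ and $e_L=1$. Put $e_0=0$.

The dishonest vertices of block $(i,z)$ have mean weight $e_i-d_i$. Each of them is of at least one of the following three kinds.

*Wrong input.* There are none when $i=1$. When $i\ge2$, these vertices form a clique together with the honest vertex of block $(i-1,z)$. So their mean weight is at most $e_{i-1}$.

*Correct input and dishonest $\varphi$.* Let $A_z$ be the set of these vertices in block $(i,z)$. For $c\ne0$ put $z'=a_i+c(z-a_i)$. Let $A_{z',c}$ consist of the vertices of block $(i,z')$ whose first polynomial differs from the honest one but agrees with it at $1/c$. We claim that
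$$x(A_z)\le x(A_{z',c})+1-x(\text{block }(i,z')). \tag{8}$$
If $z=a_i$ then $A_z$ is empty, and if $c=1$ then $A_z=A_{z',c}$. In all other cases, rule 3 joins each vertex of $A_z$ to each vertex of block $(i,z')$ outside $A_{z',c}$, so (8) is a clique constraint.

Choose $z$ and $c\neq0$ uniformly and independently. Then $z'$ is uniform and independent of $c$. Two distinct polynomials of degree at most $m$ agree at no more than $m$ points. Averaging (8) therefore bounds the mean of $x(A_z)$ by $me_i/(q-1)+d_i$.

*Correct input and dishonest $\psi$.* The same argument gives the same bound.

Adding the three bounds and using $q-1\ge4mL$, we obtain
$$\Big(1-\frac1{2L}\Big)e_i\le e_{i-1}+3d_i .$$
Since $(1-\frac1{2L})^L\ge\frac12$, it follows that $1=e_L\le6\sum_id_i$. The total weight of $\mathbf x$ is $q^m(L-\sum_id_i)$, and hence
$$\alpha^*(H_0)\le q^m\big(L-\tfrac16\big). \tag{9}$$

### A.3 An Integral Clique Cover

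Let $n_0$ be the order of $H_0$, so that $q^m\le n_0\le Lq^{3m+2}$. Form $H$ by replacing each vertex with $k=12n_0$ pairwise non-adjacent copies, and put $B=kLq^m$. If $g_L=1$ then $\alpha(H)\ge B$.

Suppose $g_L=0$. A basic optimal fractional clique cover $(\mu_C)$ of $H_0$ uses at most $n_0$ cliques. Take each such clique $\lceil k\mu_C\rceil$ times. Every vertex of $H_0$ is then covered at least $k$ times, so its copies can be assigned to different cliques in this list. By (9),
$$\bar\chi(H)\le k\,\alpha^*(H_0)+n_0\le B-\frac{kq^m}{6}+\frac{k}{12}\le\Big(1-\frac1{12L}\Big)B .$$

The order of $H$ lies in the stated range. Its vertices have descriptions of $O(m\log q)=O(\log^2L)$ bits, and they can be enumerated and tested for adjacency within that space. ■
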